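# Structured Reinforcement Learning from a Monotone Advantage: Learning a Few Thresholds under Arbitrary Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured reinforcement learning (RL) for media streaming rests on the expectation that a threshold policy is cheap to learn. We test this expectation in discounted Markov decision processes (MDPs) with two actions and effective horizon $H$. The threshold form alone may save nothing: with $L$ buffer levels, $\Omega(L)$ samples can be necessary, even with $H=O(\log L)$, a simulator, and an action gap of $\Omega(1/\log^2L)$ at every state. We then assume the property from which threshold theorems are usually derived, namely that the optimal advantage is a monotone function of the buffer level. The dynamics and the value function remain arbitrary and may depend on hidden variables.

For one threshold, we learn an $\varepsilon$-optimal policy online with $\mathrm{poly}(H,1/\varepsilon)$ episodes and computation, however many levels there are. For $M$ thresholds, such as one per stall count, $(2MH/\varepsilon)^{O(M)}\,\tilde O(\log L)$ episodes suffice, although our method is then not computationally efficient. Exponential dependence on $M$ is necessary for learners that run a bounded number of threshold policies per episode, as ours do. The guarantees extend to many clients sharing an expected priority budget, provided that the advantage is monotone at every relevant price.

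## 1 Introduction

A wireless access point that streams video must keep deciding which clients receive priority service. Bura et al. [1] use a Lagrange multiplier to split this problem into single-client MDPs. They argue that, for each stall count, a client should get priority exactly when its buffer is below a threshold. They find the thresholds by RL, because the channel, the transport protocol and the player are too complicated to model faithfully.

Does the structure reduce the amount of data required? The convergence theorem of [1] does not say. It updates one parameter per state from exact advantages, and the accompanying algorithm keeps a tabular critic. One could instead fit the few parameters of the analytical model, but this abandons the reason for using RL. What is needed is a guarantee that relies on the *conclusion* of the structural analysis, without trusting the model that suggested it.

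There are two such conclusions. The weaker is that the optimal policy is a threshold. The stronger is that the benefit of priority, measured by the optimal action values, falls as the buffer fills. This is the usual route to a threshold theorem [2, 3], and it is the route taken in Lemmas 2 and 3 of [1]. It seems to invite a binary search, but it describes only the optimal policy. To measure the optimal advantage at one level, a learner must already act optimally afterwards, and a wrong threshold can give a measurement with the wrong sign.

Our goal is to determine what each of these two conclusions is worth to a learner that knows nothing else.

### 1.1 Main Results

We work with two actions, discount factor $\gamma$ and $H=1/(1-\gamma)$. The table omits dependence on the confidence level.

| Prior knowledge | Data required | Theorem |
|---|---|---|
| One optimal threshold, gap $\Omega(1/\log^2L)$ | $\Omega(L)$ samples, with $H=O(\log L)$ | 1 |
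| Monotone advantage, one threshold | $\mathrm{poly}(H,1/\varepsilon)$ episodes, for any set of levels | 2 |
| Monotone advantage, $M$ thresholds | $(2MH/\varepsilon)^{O(M)}\,\tilde O(\log L)$ episodes | 3 |
| The same, for learners running $O(1)$ threshold policies per episode | $2^{\Omega(M)}$ samples, with $H,1/\varepsilon=O(M^2)$ | 4 |

The first two rows give an exponential separation between the two kinds of structure. The last two determine the dependence on the number of thresholds, up to a logarithm in the exponent, for the stated class of learners.

The upper bounds use no value function approximation. They rest on a *duel* between two intervals that might contain the optimal threshold. Each interval runs a threshold policy and receives a rebate whenever the system visits a level inside that interval. We choose the actions so that monotonicity makes one and the same rebate cover the losses of the correct interval without overpaying its rival. The correct interval then wins, unless a policy used in the duel is already nearly optimal. The right rebate is unknown, but it consists of only two numbers per threshold.

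Finally, we use these algorithms to solve the relaxed multi-client problem of [1], assuming a monotone advantage at every relevant price (Theorem 5).

### 1.2 Related Work

Threshold structure for streaming is studied in [1, 4]. Several learning algorithms exploit threshold or monotone structure and have asymptotic guarantees [5–7]. The closest is that of Roy et al. [5], which updates the thresholds directly but keeps a tabular critic. Bhandari and Russo [8] prove global optimality of policy gradient for classes closed under policy improvement. We make no assumption about the advantages of suboptimal policies.

General methods for learning within a policy class need a number of samples governed by the size of the class or exponential in the horizon [9, 10]. Sharper results use the spanning capacity of the class [11, 12]. They do not help here, since thresholds can steer a walk down a binary search tree. Theorem 1 starts from the tree construction of [10] and adds a uniform action gap. Hardness despite a gap is also known for linear action values [13].

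Other guarantees assume that the optimal action values are nearly constant on known cells [14], are Lipschitz [15], or belong to a class of low Bellman rank [16]. Our assumption leaves the value function unrestricted. To our knowledge, it was not previously known to permit learning with polynomial dependence on the horizon and sublinear dependence on the number of levels.

We borrow several ideas. Switching policies at a geometric time comes from Kakade and Langford [17], and the rebate is in the spirit of Whittle's subsidy [18]. Theorem 3 uses a halving argument [19], with a counting step reminiscent of proofs of the sunflower lemma [20]. The adjacent questions in Theorem 4 recall deterministic calibration [21]. Theorem 5 uses the standard reduction of constraints to best responses [22].

## 2 Problem Formulation

**State.** A client is an MDP with a Borel state space and start distribution $\rho$. The learner need not see the state $s$. It sees a *level* $x(s)\in\mathcal X\subseteq\mathbb R$ and a *row* $y(s)\in\{1,\dots,M\}$. In streaming, the level is the buffer content and the row is, for example, the stall count.

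**Actions and costs.** Action 1 is high-priority service and action 2 is low-priority service. Costs $c_t\in[0,1]$ are observed and may be random. Let $V^*$ and $Q^*$ be the optimal discounted cost functions, over policies that see the whole state. Define the gap $\Delta(s,a)=Q^*(s,a)-V^*(s)$. Telescoping gives, for every policy and every law of $s_0$,

$$\mathbb E\sum_{t\ge0}\gamma^tc_t=\mathbb E\,V^*(s_0)+\mathbb E\sum_{t\ge0}\gamma^t\Delta(s_t,a_t).\tag{1}$$

When $s_0\sim\rho$, we call the last term $\mathrm{Reg}(\pi)$. A policy is $\varepsilon$-optimal if $\mathrm{Reg}(\pi)\le\varepsilon$.

**Policy.** A *threshold* is a cut of the real line: the position $z^-$ just below a number $z$, the position $z^+$ just above it, or $\pm\infty$. A real number used as a threshold means $z^+$. The threshold policy $f=(f_1,\dots,f_M)$ plays action 1 when $x<f_y$ and action 2 when $x>f_y$.

**Learning model.** An episode starts from $\rho$ and lasts until the learner stops it. The learner cannot choose the start state. Throughout, $0<\varepsilon\le1$ and $0<\delta\le1/2$.

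**Assumption 1 (Monotone advantage).** There is an unknown function $\psi:\mathcal X\times\{1,\dots,M\}\to[-H,H]$, nonincreasing in the level, such that

$$Q^*(s,2)-Q^*(s,1)=\psi(x(s),y(s))\quad\text{for every }s.$$

Thus $\Delta(s,2)=\max(\psi,0)$ and $\Delta(s,1)=\max(-\psi,0)$, and some threshold policy $f^*$ is optimal.

The assumption does not control $V^*$. For any $\Phi$ with values in $[0,1]$, the reshaped cost $(c_t+\Phi(s_t)-\gamma\Phi(s_{t+1})+1)/3$ still satisfies it, while the value function acquires the arbitrary term $\Phi/3$ [23]. The assumption also holds in streaming models with general throughput laws.

**Lemma 1.** Let a real-valued buffer evolve as $x'=\max(u,0)$, where $u=x+\xi+Z\mathbf 1\{a=1\}-1$. Here $\xi,Z\ge0$ are independent, are drawn afresh in each slot, and have arbitrary laws. Let the cost be the stall time $\max(-u,0)$ plus $\lambda\mathbf 1\{a=1\}$, scaled to $[0,1]$. Then Assumption 1 holds with $M=1$ for every $\lambda\ge0$.

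The proof is in Appendix A.1.

**Constrained problem.** Consider $N$ clients with independent dynamics and a budget $0<K\le N$. Let $C(\pi)$ be the expected discounted cost and $U(\pi)$ the expected discounted number of priority slots, both averaged over clients. The relaxed problem of [1] is

$$C^*=\inf_\pi C(\pi)\quad\text{subject to}\quad U(\pi)\le KH/N.\tag{2}$$

## 3 Structure of the Optimal Policy

We first show that the threshold form is insufficient. We then extract from Assumption 1 the comparison on which our algorithms are built.

### 3.1 Threshold Structure

**Theorem 1.** For each $n\ge2$ there is a family of MDPs with $M=1$, $H=n$ and $2^{n+1}$ states, one at each level, with the following properties.

1. All members have the same known transition law.
2. In each member a threshold policy is optimal, and the other action has gap at least $1/(32n^2)$ at every state.
3. A learner that returns a $1/32$-optimal policy with probability at least $1/2$ on every member needs at least $2^{n-1}-32n^2$ samples, even if it may query any state and action.

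The proof is in Appendix A.2. In this family the advantage has the right sign everywhere, but it is large only along one hidden path.

### 3.2 Comparing Two Brackets

Suppose from now on that Assumption 1 holds. Set

$$\eta=\frac{\varepsilon}{4H^2},\qquad \mathcal Q=\{0,\eta,2\eta,\dots\}\cap[0,H],\qquad q=|\mathcal Q|^2\le(5H^3/\varepsilon)^2.$$

A *bracket* $b$ consists of thresholds $l_y\le r_y$ for each row. Its *zone* is the set of states with $l_y<x<r_y$. A *label* consists of a pair $(\alpha_y,\beta_y)\in\mathcal Q^2$ for each row. A labelled bracket is *valid* if, for all $x\in\mathcal X$ and all $y$,

$$\begin{aligned}
\psi(x,y)&\ge\alpha_y&&\text{if }x<l_y,\\
-\beta_y-\eta\le\psi(x,y)&\le\alpha_y+\eta&&\text{if }l_y<x<r_y,\\
\psi(x,y)&\le-\beta_y&&\text{if }x>r_y.
\end{aligned}\tag{3}$$

Every bracket containing an optimal threshold policy has a valid label. Take $\alpha_y$ and $\beta_y$ to be the suprema of $\max(\psi,0)$ and $\max(-\psi,0)$ over the levels between $l_y$ and $r_y$, rounded down to $\mathcal Q$. If there are no such levels, take zero. Monotonicity then gives (3).

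Two brackets $b,b'$ are *separated* if, in each row, $r_y\le l'_y$ or $r'_y\le l_y$. Given separated brackets and one label shared by both, we define threshold policies $f$ for $b$, $f'$ for $b'$, and a third policy $g$. In each row:

- The bracket on the left uses its left end as its threshold. It therefore plays action 2 in its zone, and it receives a rebate $\alpha_y$ at each visit there.
- The bracket on the right uses its right end. It therefore plays action 1 in its zone, and it receives a rebate $\beta_y$ at each visit there.
- The policy $g$ uses the right end of the left bracket.

Let $\sigma$ be an independent geometric time, with $\Pr(\sigma=t)=(1-\gamma)\gamma^t$. Let $d^g$ be the law of $s_\sigma$ under $g$, started from $\rho$. Write $F$ for the expected discounted cost of $f$ started from $d^g$, net of its rebates. Define $F'$ in the same way for $f'$, also started from $d^g$.

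**Lemma 2.** If $b$ is valid with the shared label, then

$$F'-F\ge\frac{\mathrm{Reg}(g)}{H}-H\eta.$$

*Proof.* Write $\mathrm{reb}(s)$ and $\mathrm{reb}'(s)$ for the two rebates. By (3), $f$ is optimal outside its zone. Inside the zone, its gap exceeds its rebate by at most $\eta$. Hence (1) gives

$$F\le\mathbb E_{d^g}V^*+H\eta.$$

We claim that at every state

$$\Delta(s,f'(s))-\mathrm{reb}'(s)\ge\Delta(s,g(s)).\tag{4}$$

Consider first a row in which $b$ is on the left, so that $g_y=r_y$ and $f'_y=r'_y$. If $x<r_y$, both $f'$ and $g$ play action 1 and there is no rebate, so (4) is an equality. If $x>r_y$, then $\psi\le-\beta_y\le0$. Thus $g$ is optimal there, and any rebate $\beta_y$ is paid on an action whose gap is at least $\beta_y$.

Now consider a row in which $b$ is on the right, so that $g_y=r'_y\le l_y$ and $f'_y=l'_y$. If $x>r'_y$, both policies play action 2 and there is no rebate. If $x<r'_y$, then $\psi\ge\alpha_y\ge0$. Again $g$ is optimal, and any rebate $\alpha_y$ is paid on an action whose gap is at least $\alpha_y$. This proves (4).

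In particular, the left side of (4) is nonnegative. Applying (1) to $f'$ and keeping only the first step gives

$$F'\ge\mathbb E_{d^g}V^*+\mathbb E_{d^g}\Delta(s,g(s))=\mathbb E_{d^g}V^*+\frac{\mathrm{Reg}(g)}H.$$

Subtracting the bound on $F$ completes the proof. ∎

One episode gives an unbiased estimate of $F$. Draw independent geometric times $\sigma,\sigma'$, play $g$ before time $\sigma$ and $f$ from then on, and report $H$ times the cost net of rebate at time $\sigma+\sigma'$. The report lies in $[-H^2,H]$, and the expected episode length is less than $2H$. The cost of a single policy is estimated similarly, by reporting $Hc_\sigma$.

We group episodes into *batches* of size

$$n_0=\lceil200H^6\varepsilon^{-2}\ln(2/\delta')\rceil.$$

A batch estimating one of these means is *accurate* if its error is at most $\varepsilon/(8H)$. A batch estimating a distribution function is accurate if its uniform error is at most $\varepsilon/(20H)$.

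Given the past, a batch is inaccurate with probability at most $\delta'$. This follows from Hoeffding's inequality and from the Dvoretzky–Kiefer–Wolfowitz inequality [24], which says that an empirical distribution function from $n_0$ independent samples has uniform error above $\kappa$ with probability at most $2e^{-2n_0\kappa^2}$.

A *duel* estimates $F$ and $F'$ with one batch each. The bracket with the larger estimate loses, with ties broken arbitrarily.

**Corollary 1.** If a valid bracket loses a duel whose batches are accurate, then the policy $g$ of that duel is $\varepsilon/2$-optimal.

*Proof.* Losing implies $F'-F\le\varepsilon/(4H)$. Lemma 2 then gives $\mathrm{Reg}(g)\le\varepsilon/4+H^2\eta=\varepsilon/2$. ∎

## 4 RL for Learning the Optimal Threshold

Both algorithms below collect a pool of threshold policies. They finish by estimating the cost of each pooled policy with one batch and returning the cheapest. If all batches are accurate and the pool contains an $\varepsilon/2$-optimal policy, the output is $\varepsilon$-optimal. It therefore suffices to show that the pool contains one.

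### 4.1 One Threshold

**Theorem 2.** Suppose that Assumption 1 holds with $M=1$ and any $\mathcal X\subseteq\mathbb R$. With probability at least $1-\delta$, Algorithm 1 returns an $\varepsilon$-optimal threshold policy. It uses

$$O\!\left(H^{19}\varepsilon^{-6}\log^2\frac{2H}{\varepsilon\delta}\right)$$

episodes. Its expected running time is polynomial in $H$, $1/\varepsilon$ and $\log(1/\delta)$, counting a comparison of levels as one operation.

We have not optimized the exponents. The bound depends on neither the state space nor the set of levels.

**Algorithm 1: Threshold search by duels**

Start with the list $\mathcal B=\{[-\infty,+\infty]\}$. Repeat the following for $T=\lceil4H\ln(2H/\varepsilon)\rceil+1$ rounds.

1. Add both ends of each bracket in $\mathcal B$ to the pool.
2. For each of the $q$ labels, hold a knockout tournament of duels on $\mathcal B$, leaving one winner. Remove the brackets that won no tournament.
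3. For each remaining bracket $[l,r]$, run a batch with threshold $l$, stopping each episode at an independent geometric time $\sigma$. Note the first level visited in the zone, if there is one.
4. Replace that bracket by $[l,z^-]$ and $[z^+,r]$, where $z$ is a median chosen among the noted levels. If no level was noted, keep the bracket unchanged.

Return the pooled policy with the lowest estimated cost.

*Proof of Theorem 2.* The list always consists of at most $2q$ pairwise separated brackets, so every duel is defined. The policy $g$ of each duel is an end of a listed bracket and is therefore in the pool. There are at most $9q^2T$ batches. Taking $\delta'=\delta/(9q^2T)$ gives the stated episode count and makes all batches accurate with probability at least $1-\delta$. The computation is polynomial in the number of observations.

Assume that all batches are accurate, and suppose that no pooled policy is $\varepsilon/2$-optimal. For a bracket $b=[l,r]$ containing $f^*$, let $\tau$ be the first time that $f^*$ visits its zone, starting from $\rho$. Put $p(b)=\mathbb E\gamma^\tau$, with $\gamma^\infty=0$. We show by induction that in round $t$ the list contains such a bracket with

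$$p(b)\le\left(1-\frac1{4H}\right)^{t-1}.\tag{5}$$

This is clear for $t=1$. Suppose that it holds in round $t$. The policies $l$ and $f^*$ agree before time $\tau$, so $\mathrm{Reg}(l)\le Hp(b)$. Since $l$ is pooled,

$$p(b)>\frac{\varepsilon}{2H}.\tag{6}$$

By Corollary 1, $b$ wins the tournament for any label with which it is valid. It therefore reaches step 3.

In step 3, a level in a set $E$ is noted with probability $\mathbb E[\gamma^\tau\mathbf 1\{x(s_\tau)\in E\}]$. Code an episode with no noted level as $+\infty$. The empirical distribution function has error at most $\kappa=\varepsilon/(20H)$, which is less than $p(b)/10$ by (6). Hence some level is noted. Moreover, each open side of the median has true probability at most

$$\frac{p(b)+\kappa}2+2\kappa\le\frac34\,p(b).$$

One of the two new brackets, say $b'$, contains $f^*$. If the first visit to the old zone misses the new zone, then the new zone is reached at least one step later. Consequently

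$$p(b')\le\frac34\,p(b)+\frac\gamma4\,p(b)=\left(1-\frac1{4H}\right)p(b).$$

This proves (5). In round $T$, inequalities (5) and (6) contradict each other. ∎

### 4.2 Several Thresholds

**Theorem 3.** Suppose that Assumption 1 holds with $M$ rows and $\mathcal X=\{0,\dots,L\}$, where $L\ge3$. With probability at least $1-\delta$, Algorithm 2 returns an $\varepsilon$-optimal threshold policy. It uses at most

$$(2MH/\varepsilon)^{O(M)}\cdot\log L\cdot\log\frac{\log L}\delta$$

episodes, each of which runs at most two threshold policies.

The new difficulty is that two brackets can duel only if they are separated in *every* row. We handle it by keeping a set of possible advantage functions and finding a duel that eliminates a substantial fraction of them.

A *hypothesis* specifies a number $\theta\in(0,1)$ and, for each row $y$:

- an integer $j_y\in\{-1,\dots,L\}$, which gives the threshold $j_y+\theta$;
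- a nonincreasing function $u_y:\mathcal X\to\mathcal Q$ and a nondecreasing function $v_y:\mathcal X\to\mathcal Q$.

We measure sets of hypotheses by counting measure on the discrete data times Lebesgue measure on $\theta$. The only purpose of $\theta$ is to make the threshold distributions atomless. A monotone function is determined by the sizes of its superlevel sets, so the total mass is at most

$$\Gamma=(L+2)^{M(2|\mathcal Q|+1)}.$$

A hypothesis *endorses* a labelled bracket if two conditions hold in each row. First, its threshold lies in $[l_y,r_y)$. Second, $\alpha_y$ and $\beta_y$ are the maxima of $u_y$ and $v_y$ over the levels $l_y<x\le r_y$, or zero if there are none.

Call a hypothesis *true* if $j_y$ is the largest level with $\psi(x,y)>0$ (or $-1$ if there is none), and $u_y,v_y$ are $\max(\psi,0),\max(-\psi,0)$ rounded down to $\mathcal Q$. The true hypotheses have mass one. By the argument following (3), any labelled bracket endorsed by a true hypothesis is valid.

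**Lemma 3.** Let $\mathcal H$ be a measurable set of hypotheses with positive mass, and put $w=(16M^2q^3)^{-2M}$. There are two separated brackets with a common label, each endorsed by at least a fraction $w$ of $\mathcal H$.

*Proof.* Put $R=16M^2q^2$. We maintain a family $\mathcal F$ of subsets of $\mathcal H$, called nodes, starting from $\{\mathcal H\}$. To *split row $y$*, do the following.

1. Cut each node into $R$ parts of equal mass according to the threshold in row $y$. Give the parts the corresponding disjoint intervals $[l_y,r_y)$, replacing any earlier intervals for this row.
2. Within each part, keep the hypotheses that give its interval the most popular pair $(\alpha_y,\beta_y)$.
3. Keep only the parts that carry the most frequent pair.

A split multiplies the number of nodes by at least $R/q$. Each new node has at least $1/(Rq)$ of its parent's mass.

First split every row once. From then on, each node has a bracket, all nodes share a label, and each node consists of hypotheses endorsing its labelled bracket. Stop as soon as two nodes have separated brackets.

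Otherwise, every pair of nodes, including a node paired with itself, has intersecting intervals in some row. In that row, one of the two intervals contains the left endpoint of the other. There are at least $|\mathcal F|^2/2$ pairs and at most $M|\mathcal F|$ left endpoints. Hence some point $z$ in some row $y$ lies in the intervals of at least $|\mathcal F|/(2M)$ nodes. Keep only these nodes, split row $y$ again, and repeat.

After $t\ge M$ splits in total,

$$|\mathcal F|\ge\left(\frac R{2Mq}\right)^t=(2\sqrt R)^t.$$

On the other hand, each node has an address in $\{1,\dots,R\}^t$ recording its part at each split. Suppose that split $i$ was followed by another split of the same row. Before that later split, we kept only nodes whose interval from split $i$ contained a fixed point $z$. Intervals with the same parent are disjoint, so coordinate $i$ of a surviving address is determined by the earlier coordinates.

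Exactly $t-M$ splits are of this kind. Therefore $|\mathcal F|\le R^M$. The two bounds are incompatible at $t=2M$, so the procedure stops earlier. Each node then has at least a fraction $(Rq)^{-2M}=w$ of the mass of $\mathcal H$. ∎

**Algorithm 2: Elimination by duels**

Let $\mathcal H$ be the set of all hypotheses. Repeat the following for $T=\lceil w^{-1}\ln\Gamma\rceil+1$ rounds.

1. Take two brackets and a label from Lemma 3, and hold their duel.
2. Add the policy $g$ of that duel to the pool.
3. Remove from $\mathcal H$ every hypothesis that endorses the loser.

Return the pooled policy with the lowest estimated cost.

*Proof of Theorem 3.* The winner's endorsers remain in $\mathcal H$, so its mass stays positive. There are at most $3T$ batches. With $\delta'=\delta/(3T)$, all are accurate with probability at least $1-\delta$.

After $T$ rounds, the mass of $\mathcal H$ is at most $\Gamma(1-w)^T<1$. Some true hypothesis has therefore been removed, which means that a valid bracket lost a duel. By Corollary 1, the pool contains an $\varepsilon/2$-optimal policy. Substituting $q$, $w$ and $\Gamma$ into the episode count $3Tn_0$ gives the bound. ∎

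### 4.3 Dependence on the Number of Thresholds

**Theorem 4.** For $n\ge2$ and $m\ge0$, there is a family of finite MDPs satisfying Assumption 1 with $M=6n$, $L=2^n$ and $H=O((m+1)n^2)$ for which the following holds. Consider a learner that follows threshold policies and changes policy at most $m$ times within an episode. If it returns a $1/(4H)$-optimal policy with probability at least $3/4$ on every member, then it needs at least $2^n/(4(m+1))$ transitions.

The proof is in Appendix A.3. Our algorithms have $m=1$. For this value of $m$, Theorem 3 gives $2^{O(M\log M)}$ episodes on the family, while Theorem 4 requires $2^{\Omega(M)}$ transitions.

### 4.4 The Constrained Problem

**Theorem 5.** Suppose that each client satisfies Assumption 1 for the rescaled cost $c_t+\lambda\mathbf 1\{a_t=1\}$, for every $\lambda\in[0,N/K]$. Suppose also that each client has either $M=1$ or $\mathcal X=\{0,\dots,L\}$ with $L\ge3$. Then one can learn a mixture of threshold policies for each client such that, with probability at least $1-\delta$, the constraint in (2) holds and $C\le C^*+\varepsilon$.

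Each client makes $T=\lceil(4HN/(K\varepsilon))^2\rceil$ calls to Algorithm 1 or 2, with accuracy $\varepsilon K^2/(8N^2)$ and failure probability $\delta/(2NT)$. It uses $O(T^2\log(NT/\delta))$ further episodes.

The proof is in Appendix A.4. In particular, for the clients of Lemma 1, the number of episodes per client is polynomial in $H$, $N/K$, $1/\varepsilon$ and $\log(N/\delta)$.

## 5 Conclusion

In two-action MDPs, knowing the form of the optimal policy need not reduce the data required to learn it. Knowing that the optimal advantage is monotone does, even when the dynamics and the value function are arbitrary. One threshold can then be learned in polynomial time, and any fixed number of thresholds with nearly logarithmic dependence on the buffer size.

**Limitations.** The polynomials have high degree, and we report no experiments. Algorithm 2 manipulates a very large hypothesis set, so its guarantee concerns data only. Theorem 4 does not cover learners that randomize at each step or switch policies freely. Whether such learners can achieve polynomial dependence on $M$ remains open. Theorem 5 concerns the expected budget in (2), which it enforces for the output policy but not during training.

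## A Appendix

### A.1 Proof of Lemma 1

We use the unscaled cost and write $\mathsf Zh(u)=\mathbb E\,h(u+Z)$. Call a bounded function $V$ on $[0,\infty)$ *regular* if it is nonincreasing and 1-Lipschitz, and $V-\mathsf ZV$ is nonincreasing. We show that value iteration preserves regularity.

For regular $V$, put $\tilde V(u)=\max(-u,0)+\gamma V(\max(u,0))$. This function is nonincreasing and 1-Lipschitz on $\mathbb R$. The difference $\tilde V-\mathsf Z\tilde V$ is nonincreasing on $[0,\infty)$ by regularity. It is also nonincreasing on $(-\infty,0]$, where $\tilde V$ has slope $-1$ and $\mathsf Z\tilde V$ is 1-Lipschitz.

Let $W(x)=\mathbb E\,\tilde V(x+\xi-1)$. Then $h=W-\mathsf ZW$ is nonincreasing. The Bellman update of $V$ is

$$V_1=\min(W,\lambda+\mathsf ZW)=W-\max(h-\lambda,0).$$

It is bounded, nonincreasing and 1-Lipschitz. Furthermore,

$$V_1-\mathsf ZV_1=\min(h,\lambda)+\mathsf Z\max(h-\lambda,0)$$

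is nonincreasing. Starting from $V=0$ and passing to the uniform limit shows that $V^*$ is regular. For $V=V^*$, the advantage is $h-\lambda$, which is nonincreasing. ∎

### A.2 Proof of Theorem 1

We use rewards in $[0,1]$, with cost equal to one minus reward. Put

$$\gamma=1-\frac1n,\qquad\omega=\frac1{32n^2},\qquad w_h=\gamma^{2(n-h)}\ge\frac1{16}\quad(0\le h\le n).$$

The unknown parameter is $k\in\{1,\dots,2^n\}$. The states are the dyadic intervals $I$ of this set and an absorbing state $\bot$. The start state is the whole set. Let $h(I)$ be the depth of $I$. Let $z(I)$ be the last element of its left half, or its only element if it is a leaf.

At $I$, action 1 *claims* the set $S_1=\{j:j>z(I)\}$, and action 2 claims its complement $S_2$. Under action $a$, the transitions are as follows.

- If $I$ is not a leaf, move with probability $\gamma$ to its half $I_a\subseteq S_a$.
- In addition, for each maximal dyadic interval $I'\subseteq S_a$, move to $I'$ with probability $\omega/(\gamma w_{h(I')})$.
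- With the remaining probability, move to $\bot$.

There are at most $n$ intervals $I'$, so the second group has total probability at most $32n\omega=1-\gamma$. The leaf $\{k\}$ pays reward 1 under either action. Action 2 at $\bot$ pays $\omega$. All other rewards are zero.

Put $V(\bot)=H\omega$ and $V(I)=H\omega+w_{h(I)}\mathbf 1\{k\in I\}$. The one-step lookahead value of action $a$ at a non-leaf $I$ is

$$\gamma H\omega+w_{h(I)}\mathbf 1\{k\in I_a\}+\omega\mathbf 1\{k\in S_a\}.$$

At a leaf, the middle term is replaced by $\mathbf 1\{k\in I\}$. Exactly one claim is true, and its value is $V(I)$. The other action is worse by at least $\omega$. The same holds at $\bot$, where action 2 is better. Thus $V$ solves the Bellman equation.

Assign distinct levels to the states in order of $z(I)$, with $\bot$ last. Action 1 is optimal exactly when $z(I)<k$, so the optimal policy is a threshold.

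Now run a learner with $\nu$ samples on the reference MDP in which no leaf is rewarded. It queries at most $\nu$ leaves. Let $\tau_j$ be the first visit of its output policy to leaf $j$ in the reference MDP. Since $\sum_j\mathbb E\gamma^{\tau_j}\le n$, at most $32n^2$ leaves have $\mathbb E\gamma^{\tau_j}\ge1/(32n)$.

For every $k$ outside these two sets of leaves, the run on member $k$ is identical to the reference run. Its output earns at most $H\omega+n\,\mathbb E\gamma^{\tau_k}<H\omega+1/32$, whereas the optimum is at least $H\omega+1/16$. The success probability averaged over $k$ is therefore at most $(\nu+32n^2)/2^n$. ∎

### A.3 Proof of Theorem 4

We again use rewards, and rescale them at the end. The unknown is $k\in\{0,\dots,2^n-1\}$. Let $b_j(k)\in\{\pm1\}$ encode the binary digit of weight $2^{j-1}$, with $+1$ for a one. We call the functions $\pm b_j$ *signed bits*.

Let $S_{j,z}(k)=1$ if $k\bmod2^j\ge z$, and $-1$ otherwise. This is nonincreasing in $z$. An *atom of order $j$* is a function $\frac12(\sigma+e)S_{j,z}$, where $\sigma=\pm1$ and $e$ is a signed bit. Conditioning on $b_j$ gives

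$$S_{j,z}=\begin{cases}\frac12(b_j+1)+\frac12(1-b_j)S_{j-1,z},&z\le2^{j-1},\\[2pt]\frac12(b_j-1)+\frac12(1+b_j)S_{j-1,z-2^{j-1}},&z>2^{j-1}.\end{cases}\tag{7}$$

Set

$$P=(m+1)(n+2)+1,\quad w=4P,\quad T=4(n+1)w,\quad\gamma=1-\frac1{4T},\quad W=\sum_{t<T}\gamma^t.$$

Then $H=4T$, $\gamma^{T+1}\ge1/2$ and $W\ge T/2$.

**States.** Each state carries a function $v(k)$, which will be its optimal value. There is an absorbing state with zero reward and $v=0$. The other states are of two kinds.

- A *question* at level $z$ has a function $h(k)$ determined by its row and level, and nonincreasing in $z$. Actions 1 and 2 are the answers $\sigma=+1$ and $\sigma=-1$. There is no reward, and the next state carries $(v-|h|+\sigma h)/\gamma$.
- A *settlement* uses a decomposition $v=r+\gamma\sum_ip_iv_i$, with $p_i\ge0$ and $\sum_ip_i\le1$. Under either action it pays $r(k)$ and moves with probability $p_i$ to a state carrying $v_i$. Otherwise it moves to the absorbing state.

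In both cases $v$ satisfies the Bellman equation. The reward advantage of action 1 is $2h$ at a question and zero elsewhere. All non-question states are placed in one idle row. Assumption 1 therefore holds for any finite MDP assembled in this way.

We arrange the states into two kinds of *script*. A state records its script and the answers given so far in that script. After $t$ steps of a script, call $\gamma^tv$ the *balance*. A question at step $t$ adds $\gamma^t(\sigma h-|h|)$ to the balance.

**Search script.** For each signed bit $e$, there is a script that starts with $v=We$. It asks $T$ questions in a row of its own, with $h=(1+e)S_{n,z}$.

An *attempt* begins with $(l,r)=(0,2^n)$. It asks at the midpoint, and replaces $l$ by the midpoint after answer $+1$ and $r$ after answer $-1$. After $n$ questions, $r=l+1$. It then asks at $l,r,l,r,\dots$ for as long as the answers are $+1,-1,+1,-1,\dots$. A deviating answer starts a new attempt.

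At $z=0$ and $z=2^n$, the script supplies the correct answer itself. Such a step leaves the balance unchanged and is implemented as a settlement with no reward.

Since $|h|=1+e$, the final balance is

$$-W+(1+e)\sum_{t<T}\gamma^t\sigma_tS_{n,z_t}.$$

Suppose that there were at most $m+1$ attempts. Each has at most $n+2$ steps outside complete alternating pairs. A complete pair contributes to the sum

$$\gamma^t(S_{n,l}-\gamma S_{n,l+1})=2\gamma^t\mathbf 1\{k=l\}+\gamma^t(1-\gamma)S_{n,l+1}.$$

Since $T(1-\gamma)\le1$, the balance is the sum of three parts:

1. a constant;
2. a function supported on at most $m+1$ values of $k$;
3. a nonnegative combination of atoms of order $n$, with total weight at most $2P$.

A settlement pays the first two parts, divided by $\gamma^T$. For an atom of weight $\lambda$, it moves to that atom's reduction script with probability $\lambda/(\gamma^{T+1}w)$. These probabilities sum to at most $4P/w=1$.

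If there were more than $m+1$ attempts, the settlement instead pays all of $v(k)$ and moves to the absorbing state.

**Reduction script.** This script starts with $w$ times an atom of order $n$. Suppose that at step $t=n-j$ the balance contains $\frac w2(\sigma+e)S_{j,z}$. Ask a question at level $z$ in a row indexed by $(j,e)$, with

$$h=\frac w2\gamma^{j-n}(e+S_{j,z}).$$

Since $|e+S_{j,z}|=1+eS_{j,z}$, the answer $\sigma'$ replaces that term of the balance by

$$-\frac w2+\frac w2\sigma'e+\frac{\sigma+\sigma'}2\,wS_{j,z}.$$

If $\sigma'\ne\sigma$, the script ends. Otherwise, (7) writes the last term as a constant, plus $w/2$ times a signed bit, plus $w$ times an atom of order $j-1$ whose signed bit is $\pm b_j$. The script continues with that atom if $j>1$. An atom of order zero is a constant plus half a signed bit, so the script ends after at most $n$ questions.

The final balance is a constant plus signed bits of total weight at most $(n+1)w$. If $t$ questions were asked, a settlement pays the constant divided by $\gamma^t$. For a signed bit of weight $\lambda$, it moves to that bit's search script with probability $\lambda/(\gamma^{t+1}W)$. These probabilities sum to at most $4(n+1)w/T=1$.

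**Start and parameters.** The start state is a question in its own row, with $v=1$ and $h=b_1$. Answer $\sigma$ leads to a settlement with no reward, which enters the search script for $\sigma b_1$ with probability $1/(\gamma^2W)$.

There are $2n$ search rows, $2n+2(n-1)$ reduction rows, a start row and the idle row. Thus $M=6n$, and all levels lie in $\{0,\dots,2^n\}$. The MDP is finite and its transitions do not depend on $k$.

The balances above show that all rewards lie in $[-6T,6T]$. We take the cost to be $1/2-r/(12T)$. The wrong initial action then has gap $1/(6T)$. A $1/(4H)$-optimal policy must therefore choose the answer $b_1(k)$ with probability at least $5/8$.

**Indistinguishability.** A search attempt ends with a deviation only if the learner gives different answers at the same level and row during that attempt. A learner following threshold policies must change policy to do this. With at most $m$ changes per episode, it never causes more than $m+1$ attempts in one script.

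Every reward that it sees is thus a known constant plus a function supported on at most $m+1$ values of $k$. Run the learner for $\nu$ transitions with these functions deleted. This reference run does not depend on $k$, and it coincides with the run on member $k$ for all but $(m+1)\nu$ values of $k$. Its output is correct about $b_1(k)$ for at most half of all $k$.

The success probability averaged over $k$ is therefore at most $1/2+(m+1)\nu/2^n$. This is at least $3/4$ only if $\nu\ge2^n/(4(m+1))$. ∎

### A.4 Proof of Theorem 5

Put $\Lambda=N/K$, $\bar U=H/\Lambda$ and $\zeta=\varepsilon/(4\Lambda)$, so that $T=\lceil H^2/\zeta^2\rceil$. Start with $\lambda_1=0$.

In iteration $t$, each client learns a $\zeta$-optimal threshold policy for the cost $c+\lambda_t\mathbf 1\{a=1\}$. After rescaling this cost to $[0,1]$, accuracy $\varepsilon/(8\Lambda^2)$ suffices. Let $C_t$ and $U_t$ be the average cost and priority usage of these policies. Using $O(T\log(NT/\delta))$ episodes per client, obtain an estimate $\hat U_t\in[0,H]$ within $\zeta$ of $U_t$. All calls and estimates succeed with probability at least $1-\delta$.

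Let $\lambda_{t+1}$ be the projection onto $[0,\Lambda]$ of

$$\lambda_t+\frac{\Lambda}{H\sqrt T}(\hat U_t-\bar U).$$

Expanding $(\lambda_{t+1}-\lambda)^2$ and telescoping gives, for every $\lambda\in[0,\Lambda]$,

$$\frac1T\sum_t(\lambda-\lambda_t)(\hat U_t-\bar U)\le\frac{\Lambda H}{\sqrt T}\le\Lambda\zeta.$$

Any joint policy induces a randomized policy for each client. Weak duality and $\zeta$-optimality therefore give

$$C_t+\lambda_t(U_t-\bar U)\le C^*+\zeta.$$

Let $C_{\rm av}$ and $\hat U_{\rm av}$ denote averages over $t$, and put $v=\max(\hat U_{\rm av}-\bar U,0)+\zeta$. Combining the last two displays, with $\lambda=0$ or $\lambda=\Lambda$, yields

$$C_{\rm av}+\Lambda v\le C^*+4\Lambda\zeta=C^*+\varepsilon.$$

The true average usage is at most $\bar U+v$.

At the start of a session, each client chooses the policy that never uses priority with probability $v/(\bar U+v)$. Otherwise it chooses one of its $T$ learned policies uniformly. The usage is then at most $\bar U$. The cost is at most $C_{\rm av}+Hv/\bar U=C_{\rm av}+\Lambda v\le C^*+\varepsilon$. ∎
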